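# Least-Squares Non-negative Factorization Selects a Maximum-Margin Solution and Collapses the Middle Factor of a Tri-Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-negative matrix often has a continuum of exact non-negative factorizations, yet least squares is routinely applied to noisy observations of it with no device for choosing among them. We determine the choice it makes in a Gaussian regression model with fixed rank and a growing number $P$ of variables. Ordinary non-negative matrix factorization is a special case. Call the smallest standardized loading of a factorization its *margin*, and let $z^*$ be the largest margin available. If $z^*$ diverges but stays below $\sqrt{2\log P}$, every global minimizer approaches an exact factorization of asymptotically maximal margin. Above this level, every factorization whose margin exceeds it is approached by a global minimizer. The same threshold governs a tri-factorization $X_1\Theta X_2$ with $Q\ge3$ groups on each side and all paths present. Below it, every least-squares $\Theta$ is *exactly* a scaled permutation matrix with probability tending to one. Above it, every support containing a permutation is optimal. If instead the groups have many anchor variables and each column of the true $\Theta$ contains a zero, the collapse to a permutation persists however large the sample is. Tests built on the fitted $\Theta$ then have no power against cross-structure, although a confidence set with finite-sample coverage recovers $\Theta$ consistently.

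## 1 Introduction

Non-negative matrix factorization (NMF; Lee and Seung 1999) represents a matrix as a product $UV^\top$ of two non-negative factors, and it is used mainly because those factors can be interpreted. Tri-NMF (Ding et al. 2006) adds a middle factor that links groups of rows to groups of columns. Satoh and Tokuda (2026) carried this construction to multivariate regression. Their non-negative reduced-rank regression (NMF-RRR) fits

$$Y_1\approx X_1\Theta X_2Y_2$$

by least squares. It reads $X_1$ and $X_2$ as soft clusterings of the responses and the covariates, and it tests the entries of $\Theta$, called *paths*.

They report several regularities for which no theory was available. A square $\Theta$ tends to come out as a permutation. Once the bases are re-estimated, the test of an absent path has empirical size near zero. Weak paths lose mass to dominant ones, and they leave the direction of this compensation open. Behind these observations lies a question about NMF itself: *when the true factorization is not unique, which one does least squares estimate?*

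Four lines of earlier work bear on this question.

- **(i) Identifiability theory** gives conditions under which a factorization is unique, or becomes so under an added criterion (Donoho and Stodden 2003; Laurberg et al. 2008; Fu et al. 2018). Saha et al. (2025) treat tri-factorizations and point out that the middle factor can always be absorbed into a basis. This shows that a permutation $\Theta$ is *one* optimum. It does not show that it is the only kind.
- **(ii) Descriptions of the solution set**, from curve resolution (Lawton and Sylvestre 1971; Paatero et al. 2002) to rigidity theory (Krone and Kubjas 2021), concern the factorizations of a given matrix. They do not say where a noisy fit lands among those of the true matrix.
- **(iii) Recovery guarantees under noise** (Arora et al. 2012; Javadi and Montanari 2020) use estimators designed around a condition that singles out the target.
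- **(iv) Sharp asymptotics for non-negative principal components** (Montanari and Richard 2016) cover rank one, where there is no choice to make.

The nearest conceptual relative comes from classification, where losses with rapidly decaying tails select maximum-margin separators (Rosset et al. 2003; Soudry et al. 2018). Here the loss is quadratic, and the rapid decay comes from the tails of the noise. Our proofs compare NMF with an unconstrained fit whose factors have been moved towards the positive orthant, a viewpoint that Lu et al. (2026) use algorithmically. To our knowledge, neither the selection rule nor the collapse below has been established before.

There are four contributions.

1. We **identify the factorizations that least squares selects** (Theorem 1). Below a sharp threshold, noise drives every global minimizer towards a factorization whose smallest standardized loading is as large as possible.
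2. We prove an **all-or-nothing transition for the support of $\Theta$** at that threshold, when all paths are present (Theorem 2).
3. We show that **absent paths cause a collapse however small the noise is**, and that part of this conclusion holds at stationary points (Theorem 3).
4. We derive the **consequences for inference**, and give a confidence set that avoids the collapse (Corollary 1 and Proposition 1).

Section 2 sets out the model and Section 3 the selection rule. Section 4 treats the support of $\Theta$, Section 5 inference, and Section 6 the limitations. The proofs are in the appendices.

## 2 Model and its relation to established methods

### 2.1 The model

We use the Gaussian working model

$$Y_1=MY_2+\sigma\mathcal E,\qquad D(M')=\|Y_1-M'Y_2\|_F^2. \tag{1}$$

Here $Y_1$ is $P_1\times N$, the design $Y_2$ is a fixed $P_2\times N$ matrix, and $\mathcal E$ has independent $N(0,1)$ entries. Put $S=Y_2Y_2^\top$. Ordinary NMF is the case $Y_2=I$.

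A *least-squares pair* $(\hat U,\hat V)$ is a global minimizer of $D(UV^\top)$ over non-negative matrices with $Q$ columns. A pair is *balanced* if corresponding columns have equal Euclidean norms.

A *least-squares triple* $(\hat X_1,\hat\Theta,\hat X_2)$ is a global minimizer of $D(X_1\Theta X_2)$ over non-negative factors. Here $\Theta$ is $Q\times R$ with $R\ge Q$, the columns of $X_1$ sum to one, and the rows of $X_2$ sum to one.

The two problems range over the same coefficient matrices. Every least-squares triple therefore gives a least-squares pair $(\hat X_1,(\hat\Theta\hat X_2)^\top)$. We write $\hat M$ for the fitted coefficient matrix. We write $\tilde M$ for the reduced-rank regression (RRR) estimate, which minimizes $D$ over all matrices of rank at most $Q$.

### 2.2 The margin of a factorization

Let $M=UV^\top$ have rank $Q$. We use $i$ for a response, $j$ for a covariate, and $a$ for a variable of either block. The *loading vector* $x_a\in\mathbb R^Q$ is the corresponding row of $U$ or $V$. If the other factor were known, the unconstrained least-squares estimate of $x_{ak}$ would have standard error

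$$s_{ik}=\sigma\sqrt{[(V^\top SV)^{-1}]_{kk}},\qquad s_{jk}=\sigma d_j\sqrt{[(U^\top U)^{-1}]_{kk}},\qquad d_j=\sqrt{(S^{-1})_{jj}}.$$

The *margin* of the factorization and the *maximum margin* of $M$ are

$$z(U,V)=\min_{a,k}\frac{x_{ak}}{s_{ak}},\qquad z^*=\max\{z(U,V):U,V\ge0,\ UV^\top=M\}. \tag{2}$$

The margin does not change when the components are relabelled or rescaled. With $P=P_1+P_2$, put

$$L=\sqrt{2\log P},\qquad \zeta=\min(z^*,L),\qquad \lambda=\frac1{\sigma\sqrt P}.$$

### 2.3 The asymptotic regime

We consider sequences of models with $P\to\infty$. The letters $c,C$ denote positive constants independent of $P$, and $\|\cdot\|$ is the Euclidean or operator norm. "With high probability" means with probability tending to one.

- **(A1)** $Q\ge2$ is fixed, $P_1,P_2\ge cP$, and $\lambda\to\infty$.
- **(A2)** $S=\Sigma+\mu\mu^\top$ with $cI\preceq\Sigma\preceq CI$. Either $\mu=0$, or $\mu>0$ and $\max_j\mu_j\le C\min_j\mu_j$.
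- **(A3)** $M$ has rank and non-negative rank $Q$. Its non-zero singular values lie in $[c,C]$, and its entries are at most $C/P$.

These conditions include a choice of units, in which $\lambda$ is the spectral signal-to-noise ratio. Since $\lambda\to\infty$, the matrix $M$ is estimated consistently throughout. After both data blocks are divided by $\sqrt N$, one may take $\mu$ and $\Sigma$ to be the sample mean and covariance of the covariates. Thus (A2) allows the large leading eigenvalue that dense non-negative covariates produce.

Theorems 1 and 2 also require that no variable be isolated. Two responses are *$\eta$-close* if their rows of $M$ are within distance $\eta\sigma\zeta$. Two covariates are $\eta$-close if their columns are within that distance and $|d_j-d_{j'}|\le\eta$.

- **(A4)** $z^*\to\infty$. For every $\eta>0$ there is $c_\eta>0$ such that, for large $P$, each variable is $\eta$-close to at least $c_\eta P$ variables of its block.

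The second part holds when there are finitely many types of variables, each with a positive share. When $\zeta\ge c\lambda$, it also holds almost surely if the scaled loadings $\sqrt P\,x_a$, together with the $d_j$, are sampled independently from a fixed compactly supported distribution for each block.

## 3 Choice of the factorization by least squares

The distance between two pairs is $\|U-U'\|_F+\|V-V'\|_F$. Balanced factorizations of $M$ have norm of order one.

**Theorem 1.** *Assume (A1)–(A4) and fix $\varepsilon\in(0,1)$. With high probability the following hold.*

*(a) Every balanced least-squares pair is within $C/\lambda$ of an exact non-negative factorization $M=UV^\top$ with*

$$z(U,V)\ge(1-\varepsilon)\min\bigl(z^*,\sqrt{2\log P}\bigr).$$

*(b) Every balanced exact factorization with $z(U,V)\ge(1+\varepsilon)\sqrt{2\log P}$ is within $C/\lambda$ of a least-squares pair. That pair is strictly positive, and its product is $\tilde M$.*

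*(c) If $z^*\le(1-\varepsilon)\sqrt{2\log P}$, then*

$$D(\hat M)-D(\tilde M)=\sigma^2P\exp\{-(1+o(1))z^{*2}/2\}.$$

Parts (b) and (c) locate the point at which the non-negative fit and RRR begin to coincide. Below that point, part (a) says that all global minimizers asymptotically maximize the margin, although every exact factorization describes the distribution of the data equally well.

The idea is as follows. Each factorization of $M$ has a counterpart that factorizes $\tilde M$. If its margin is $z$, roughly $Pe^{-z^2/2}$ loadings of the counterpart are negative, and repairing them has a cost. Least squares prefers the factorization that needs the fewest repairs.

**Remark 1.** The selected factorization is, in the sense of (2), as far from sparse as possible. If $M$ was generated by sparse factors but also admits factors whose loadings are all of order $P^{-1/2}$, then below the threshold least squares misses the sparse factors by a distance of order one. This is a property of the objective and does not depend on the algorithm.

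## 4 Support of the parameter matrix

A square non-negative matrix is *monomial* if it has exactly one positive entry in each row and column. A monomial $\hat\Theta$ reports a one-to-one correspondence between the groups, with no cross-structure.

### 4.1 All paths present

We consider matrices with $z^*\ge c\lambda$. This includes every normalized $M=X_1\Theta X_2$ satisfying (A3) with $R=Q$, $M_{ij}\ge c/P$, and each path carrying a fixed positive share of the total. Indeed, let $F=I+t\mathbf 1\mathbf 1^\top$ for a small fixed $t>0$. After balancing, all loadings of $(X_1F)(F^{-1}\Theta X_2)$ are of order $P^{-1/2}=\sigma\lambda$. The standard errors are of order $\sigma$ by Lemma 1 below.

**Theorem 2.** *Assume (A1)–(A4) and $z^*\ge c\lambda$. Fit the model with $R=Q$, and fix $\varepsilon\in(0,1)$.*

*(a) Suppose $z^*\le(1-\varepsilon)\sqrt{2\log P}$. If $Q\ge3$, then with high probability every least-squares triple has a monomial $\hat\Theta$. If $Q=2$, then with high probability every such $\hat\Theta$ has a zero entry.*

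*(b) Suppose $z^*\ge(1+\varepsilon)\sqrt{2\log P}$. With high probability, every subset of the $Q^2$ positions that contains a permutation is the support of $\hat\Theta$ in some least-squares triple.*

The zeros in (a) are exact, and strong paths disappear along with weak ones. In (b) the objective accepts every support that a nonsingular matrix can have. For $Q\ge3$, therefore, least squares does not reveal the true support on either side of the threshold.

**Example.** Let $S=I$, and let each block consist of $Q\ge3$ disjoint groups of size $m$, with indicator matrix $X$. Let $M_{ij}=1/m$ for matched groups and $M_{ij}=\delta/m$ otherwise, where $\delta>0$ is small and fixed. The exact factorizations are $U=XF/\sqrt m$ and $V=XF'/\sqrt m$, with

$$FF'^\top=(1-\delta)I+\delta\mathbf 1\mathbf 1^\top.$$

The identity has only monomial non-negative factorizations. By compactness we may therefore relabel and rescale so that $F,F'$ are near $I$ and $F_{kk}=1$. Non-negativity then gives $F,F'=I+O(\delta)$ and

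$$F_{kl}+F'_{lk}=\delta+O(\delta^2)\qquad(k\ne l).$$

All standard errors are $\sigma(1+O(\delta))$. The margin is thus maximized by splitting each cross path equally between the two bases, up to $O(\delta^2)$. The symmetric square root achieves this, and

$$z^*=(1+O(\delta))\,\frac{\delta}{2\sigma\sqrt m}.$$

With the true bases known, the Wald statistic of a cross path has mean $\delta/\sigma$. Least squares nevertheless sets every cross path to zero until this mean reaches about $2\sqrt{2m\log P}$.

### 4.2 Some paths absent

An *anchor* of a group is a variable that loads on that group alone. Fix $\gamma>0$. A normalized non-negative triple with $R=Q$ is *$\gamma$-anchored* if all entries of $X_1$ and $X_2$ are at most $1/(\gamma P)$, and each of the $2Q$ groups has at least $\gamma P$ anchors with loading at least $\gamma/P$. The other variables may have arbitrary soft memberships. Within this class a nonsingular $\Theta$ is identified up to relabelling (Satoh and Tokuda 2026, Appendix A).

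**Theorem 3.** *Assume (A1)–(A3). Let $M=X_1\Theta X_2$ be $\gamma$-anchored, and suppose that every column of $\Theta$ contains a zero. With high probability the following hold.*

*(a) Every least-squares triple with $R=Q$ has a monomial $\hat\Theta$.*

*(b) Consider any triple with $R\ge Q$ that satisfies the Karush–Kuhn–Tucker (KKT) conditions for the non-negativity constraints and has $D(\hat M)\le D(M)$. No row of its $\hat\Theta$ has support contained in that of another row.*

The hypothesis on $\Theta$ says that no covariate group drives all the response groups. There is no upper bound on $\lambda$, so a larger sample does not help. For instance, if $\Theta$ is a $3\times3$ diagonal matrix plus one cross path, then (b) rules out the true support at every KKT point that fits at least as well as the truth.

**Remark 2.** If a product of square non-negative matrices is monomial, then each factor has a non-negative inverse and is itself monomial. The collapse therefore extends to every inner layer of a least-squares deep factorization $X_1\Theta_1\cdots\Theta_hX_2$ of constant width $Q$.

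## 5 Inference for the parameter matrix

**Corollary 1.** *Let $M=X_1\Theta X_2$ be normalized. In the setting of Theorem 2(a) with $Q\ge3$, or of Theorem 3(a), the following hold with high probability for every least-squares triple.*

*(i) A test that rejects $\theta_{qr}=0$ only when $\hat\theta_{qr}>0$ links no response group to two covariate groups.*

*(ii) The $Q$ positive entries of $\hat\Theta$ sum to $(1+O(1/\lambda))\sum_{q,r}\theta_{qr}$.*

Part (i) is immediate. For (ii), the normalization gives $\sum\theta_{qr}=\mathbf 1^\top M\mathbf 1$ (Satoh and Tokuda 2026, Proposition 2). This total is at least $\|M\|_F^2/\max M_{ij}\ge cP$. By Lemma 1(a), $|\mathbf 1^\top(\hat M-M)\mathbf 1|\le CP/\lambda$.

Part (i) covers the one-sided conditional Wald test at any level below $1/2$, whatever standard error is used. Its probability of reporting cross-structure tends to zero whether or not cross-structure is present. Part (ii) gives the direction of the compensation: the entire total passes to the paths of a single permutation.

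The failure belongs to the estimator. To see this, put $Y=Y_1Y_2^\top S^{-1/2}$ and take $\sigma$ and $\gamma$ as known. Let $\mathcal C_\alpha$ consist of the middle factors of all $\gamma$-anchored triples satisfying

$$\|Y-X_1'\Theta'X_2'S^{1/2}\|\le\sigma\bigl(\sqrt{P_1}+\sqrt{P_2}+\sqrt{2\log(1/\alpha)}\bigr).$$

**Proposition 1.** *If the true triple is $\gamma$-anchored, then $\Pr(\Theta\in\mathcal C_\alpha)\ge1-\alpha$ in finite samples. Under (A1)–(A3), for fixed $\alpha$ and with high probability, every $\Theta'\in\mathcal C_\alpha$ satisfies $\|\Theta'-\Theta\|_F\le C\|\Theta\|_F/\lambda$ after relabelling.*

This is an elementary test inversion, and we do not claim that it is statistically or computationally efficient. It shows that the paths erased by least squares can be recovered from the same data, provided the anchors are imposed in the fit.

## 6 Discussion and conclusion

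Least squares is not indifferent among the exact non-negative factorizations of a noisy matrix. Below the threshold $z^*=\sqrt{2\log P}$ it selects those of maximum margin. The constraints that bind in making this selection leave no room for a middle factor. A fitted permutation structure is therefore not, on its own, evidence of a one-to-one correspondence between the groups.

The results agree with the exact zeros and near-zero test sizes reported by Satoh and Tokuda (2026). They are asymptotic, however, and we report no numerical study. Those authors do detect a sufficiently strong cross path in a simulation with 15 responses, using iterations stopped at a tolerance. Theorem 3 shows that, under (A1)–(A3), such detection cannot persist at global minimizers as the groups grow. It says nothing about iterations stopped before stationarity.

Several cases remain open. We have not proved collapse when $\Theta$ has both a zero and a fully positive column, or in general when $0<z^*=o(\lambda)$. Theorem 1 does not choose among several factorizations of maximum margin. Condition (A2) excludes $P_2>N$, and the proofs use Gaussian noise. For sparse count data one would expect the margin to be measured by a different rate function.

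## Appendix A. Comparison with reduced-rank regression

Put $T=MS^{1/2}$. Then $Y=T+\sigma Z$, where $Z$ is a $P_1\times P_2$ standard Gaussian matrix, and

$$D(M')=\|Y-M'S^{1/2}\|_F^2+\text{constant}.$$

We use the bound of Davidson and Szarek (2001):

$$\Pr\bigl(\|Z\|>\sqrt{P_1}+\sqrt{P_2}+t\bigr)\le e^{-t^2/2}. \tag{3}$$

We work throughout on the event $\|Z\|\le C\sqrt P$. All estimates below are uniform over the factorizations considered.

For a pair $(U,V)$ write $W=S^{1/2}V$ and $H=W^\top W$. Accents and primes carry over to $W$, $H$ and $T$. The matrix $\tilde T=\tilde MS^{1/2}$ is the rank-$Q$ truncated singular value decomposition of $Y$. Its residual $E=Y-\tilde T$ satisfies $\|E\|\le\sigma\|Z\|\le C/\lambda$.

For any rank factorization $\tilde T=\tilde U\tilde W^\top$ we have $E\tilde W=0$ and $E^\top\tilde U=0$. Hence, for any $T'=U'W'^\top$,

$$D(M')-D(\tilde M)=\|T'-\tilde T\|_F^2-2\bigl\langle E,(U'-\tilde U)(W'-\tilde W)^\top\bigr\rangle. \tag{4}$$

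By (A3), every vector $u$ in the row or column space of $M$ satisfies

$$\|u\|_\infty\le CP^{-1/2}\|u\|=C\sigma\lambda\|u\|. \tag{5}$$

Call a pair, possibly signed, *regular* if the singular values of $U$ and $V$ lie in $[c,C]$ and $\mu^\top Ve_k\ge c\|\mu\|$ for every $k$.

**Lemma 1.** *Assume (A1)–(A3).*

*(a) If $\operatorname{rank}M'\le Q$ and $D(M')\le D(M)$, then $\|T'-T\|_F\le C/\lambda$. Every balanced non-negative factorization of such an $M'$ is regular.*

*(b) We have $x^\top S^{-1}x\ge c\operatorname{dist}(x,\mathbb R\mu)^2$ and $d_j\in[c,C]$. For a regular pair, $H\succeq cI$ and*

$$x^\top H^{-1}x\ge c\|x\|^2\quad\text{whenever }\min_kx_k\le0\le\max_kx_k. \tag{6}$$

*For a regular factorization of $M$, we have $s_{ak}\in[c\sigma,C\sigma]$ and $\|x_a\|\le C\sigma\lambda$. In particular $z^*\le C\lambda$.*

*(c) Let $(U',V')$ be regular, let $\operatorname{rank}M''\le Q$, and suppose $h=\|T'-T''\|_F=o(1)$. Then $M''$ has a regular factorization with $\|U'-U''\|_F+\|W'-W''\|_F\le Ch$. We call it the* transfer *of $(U',V')$ to $M''$.*

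*Proof.* (a) Comparing the two losses gives

$$\|T'-T\|_F^2\le2\sigma\langle Z,T'-T\rangle\le2\sigma\sqrt{2Q}\,\|Z\|\,\|T'-T\|_F.$$

Since $S\succeq cI$, also $\|M'-M\|_F\le C/\lambda$.

For a balanced non-negative factorization, $\sum_k\|U'e_k\|^4\le\|M'\|_F^2$. So both factors are bounded. Their smallest singular values are then bounded below, because the $Q$th singular value of $M'$ is.

Finally, $V'$ is within $C/\lambda$ of $M^\top U'(U'^\top U')^{-1}$, whose entries are $O(P^{-1/2})$. Thus

$$c\le\|V'e_k\|^2\le CP^{-1/2}\|V'e_k\|_1+C/\lambda.$$

So $\|V'e_k\|_1\ge c\sqrt P$, and (A2) gives $\mu^\top V'e_k\ge c\|\mu\|$.

(b) Let $y$ be the component of $x$ orthogonal to $\mu$. Then

$$\|y\|^4=(x^\top y)^2\le(x^\top S^{-1}x)(y^\top Sy)\le C(x^\top S^{-1}x)\|y\|^2.$$

This proves the first claim. Together with $S\succeq cI$, it gives the bounds on $d_j$.

The same argument gives $x^\top H^{-1}x\ge c\operatorname{dist}(x,\mathbb RV^\top\mu)^2$. If $\mu\ne0$, the entries of $V^\top\mu$ are positive and comparable. So this distance is at least $c\|x\|$ for the vectors in (6). The remaining claims follow from (5) and from (6) with $x=e_k$.

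(c) The matrix $T''$ has rank $Q$. Let $\Pi$ project onto its row space, and put $W''=\Pi W'$. Then

$$U'(W'-W'')^\top=(T'-T'')(I-\Pi),$$

so $\|W'-W''\|_F\le Ch$. Hence $W''$ spans that row space, and $T''=U''W''^\top$ for some $U''$. The identity $(U'-U'')W''^\top=(T'-T'')\Pi$ bounds $U'-U''$. Perturbations of size $o(1)$ preserve regularity. ∎

The next lemma uses the rotational invariance familiar from spiked models (for example, Paul 2007). Its point is that one family of Gaussian vectors serves for all factorizations at once.

**Lemma 2.** *Assume (A1)–(A3). On an extended probability space there are vectors $g_a\sim N(0,I_Q)$, one for each variable. Within each block they are jointly Gaussian, with $\operatorname{Cov}(g_a,g_{a'})=\rho_{aa'}I_Q$ and $\|\rho\|\le C$. With high probability they have the following property.*

*Let $(U,V)$ and $(\tilde U,\tilde V)$ be regular factorizations of $M$ and $\tilde M$ with $\|U-\tilde U\|_F+\|W-\tilde W\|_F\le C/\lambda$. Then*

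$$\tilde x_a=x_a^0+\sigma K_a^\top g_a,\qquad\|x_a^0-x_a\|\le C\sigma. \tag{7}$$

*Here $K_i=K^{(1)}$ for responses and $K_j=d_jK^{(2)}$ for covariates. These $Q\times Q$ matrices satisfy, as quadratic forms,*

$$K^{(1)\top}K^{(1)}=(1+o(1))H^{-1},\qquad K^{(2)\top}K^{(2)}=(1+o(1))(U^\top U)^{-1}. \tag{8}$$

*In particular, $\sigma\|K_ae_k\|=(1+o(1))s_{ak}$.*

*Proof.* Let $\Pi_1$ and $\Pi_2$ project onto the column and row spaces of $T$. The law of $Y$ is invariant under left multiplication by orthogonal maps that fix $\operatorname{col}(T)$ pointwise. So is the law of the subspace $(I-\Pi_1)\operatorname{col}(\tilde T)$. After a uniform random enlargement to dimension $Q$, if needed, this subspace is uniformly distributed in $\operatorname{col}(T)^\perp$. It can therefore be realized as $\operatorname{col}((I-\Pi_1)G_1)$, where $G_1$ is a $P_1\times Q$ standard Gaussian matrix.

Construct $G_2$ in the same way for the row space. No independence between $G_1$, $G_2$ and $Z$ is needed. Put

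$$g_i=G_1^\top e_i,\qquad g_j=d_j^{-1}G_2^\top S^{-1/2}e_j.$$

The covariance claim follows from $S\succeq cI$ and Lemma 1(b).

Since $\tilde U=Y\tilde W\tilde H^{-1}$, there is a matrix $K^{(1)}$ with

$$(I-\Pi_1)\tilde U=\sigma(I-\Pi_1)Z\tilde W\tilde H^{-1}=\sigma(I-\Pi_1)G_1K^{(1)}.$$

By the law of large numbers, $(I-\Pi_1)G_1/\sqrt{P_1}$ preserves norms up to a factor $1+o(1)$. So does $(I-\Pi_1)Z/\sqrt{P_1}$ on the fixed $Q$-dimensional space $\operatorname{col}(W)$. The latter statement extends to $\operatorname{col}(\tilde W)$, because $\|\tilde W-W\|\le C/\lambda$, $H\succeq cI$ and $\|Z\|\le C\sqrt P$. The first two of these bounds also give $\tilde H=(1+o(1))H$. This proves the first half of (8).

The identity $\tilde W=Y^\top\tilde U(\tilde U^\top\tilde U)^{-1}$ similarly gives $(I-\Pi_2)\tilde W=\sigma(I-\Pi_2)G_2K^{(2)}$ and the second half of (8).

The remainders are

$$\tilde U-U-\sigma G_1K^{(1)}=\Pi_1\bigl(\tilde U-U-\sigma G_1K^{(1)}\bigr),$$

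$$\tilde V-V-\sigma S^{-1/2}G_2K^{(2)}=S^{-1/2}\Pi_2\bigl(\tilde W-W-\sigma G_2K^{(2)}\bigr).$$

Both have norm at most $C/\lambda$. Their columns lie in the column and row spaces of $M$, respectively. By (5) their entries are $O(\sigma)$, which is (7). ∎

Define the tail sum

$$\tau(t)=\sum_a\|g_a\|^2\,\mathbf 1\{\|g_a\|>t\}.$$

**Lemma 3.** *Assume (A1)–(A4). Fix $0<\eta<b\le2$ and put $t=b\zeta$. With high probability:*

*(a) $\tau(t)\le Pt^{Q+1}e^{-t^2/2}$.*

*(b) If $t\le L$, then for every variable $a$ and every unit vector $f$, at least $Pe^{-t^2/2}$ variables $a'$ are $\eta$-close to $a$ and satisfy $\|g_{a'}+tf\|\le\eta\zeta$.*

*Proof.* We have $\mathbb E\tau(t)\le CPt^Qe^{-t^2/2}$ and $t\to\infty$. So (a) follows from Markov's inequality.

For (b), condition (A4) and a packing argument give an $\eta/2$-net of the variables whose size is bounded in $P$. Take also a finite $\eta/8$-net of the unit sphere. For net points $a_0$ and $f_0$, count the variables $a'$ that are $\eta/2$-close to $a_0$ and satisfy

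$$\|g_{a'}+(t-\eta\zeta/2)f_0\|\le1.$$

For large $P$, these variables meet the requirements of (b) for every $(a,f)$ represented by $(a_0,f_0)$. The expected count is at least

$$c\,c_{\eta/2}P\exp\{-(t-\eta\zeta/2+1)^2/2\}.$$

This exceeds $Pe^{-t^2/2}\ge1$ by a factor tending to infinity.

It remains to bound the variance. Let $\phi$ be the indicator of the ball above, and let $\phi_m$ be its Hermite component of degree $m$. Then

$$\operatorname{Cov}(\phi(g_a),\phi(g_{a'}))=\sum_{m\ge1}\rho_{aa'}^m\|\phi_m\|_{L^2}^2.$$

Since $\rho$ is a correlation matrix, the Schur product theorem shows that each of its entrywise powers has norm at most $\|\rho\|\le C$. The variance of the count is therefore at most $C$ times its mean. Chebyshev's inequality and a union bound over the nets finish the proof. ∎

## Appendix B. Proof of Theorem 1

Take any balanced least-squares pair $(\hat U,\hat V)$. Let $(\tilde U,\tilde V)$ be its transfer to $\tilde M$, and let $(U,V)$ be the transfer of that pair to $M$. By Lemma 1, all three pairs are regular and within $C/\lambda$ of one another, and Lemma 2 applies. Put

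$$\Phi=\|\hat T-\tilde T\|_F^2/\sigma^2.$$

Lemma 1(c) and (4) give

$$\|\hat U-\tilde U\|_F^2+\|\hat W-\tilde W\|_F^2\le C\sigma^2\Phi,\qquad D(\hat M)-D(\tilde M)=(1+o(1))\sigma^2\Phi. \tag{9}$$

In particular, $\sum_a\|\hat x_a-\tilde x_a\|^2\le C\sigma^2\Phi$.

**Upper bound.** We claim that, for each fixed $b\in(0,1)$, with high probability

$$\Phi\le CP\zeta^{Q+1}e^{-b^2\zeta^2/2}. \tag{10}$$

In the proof of (10) only, let $(U,V)$ be a balanced factorization of margin $z^*$, and let $(\tilde U,\tilde V)$ be its transfer to $\tilde M$. Put $t=b\zeta$.

By (7), every $x_a^0$ is positive, and $\tilde x_a$ is positive whenever $\|g_a\|\le t$. Replace $\tilde x_a$ by $x_a^0$ for all other variables. This gives a positive pair $(U',V')$. By (8), $\|\tilde WK^{(1)\top}\|\le C$, so

$$\|(U'-\tilde U)\tilde W^\top\|_F^2+\|U'-\tilde U\|_F^2+\|V'-\tilde V\|_F^2\le C\sigma^2\tau(t)=o(1).$$

If $\mu\ne0$, multiply column $k$ of $V'$ by $\mu^\top\tilde Ve_k/\mu^\top V'e_k$. By regularity this factor is $1+O(\|V'-\tilde V\|_F)$. Thus positivity and the last bound are preserved, and now $\mu^\top(V'-\tilde V)=0$.

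Condition (A2) then gives $\|W'-\tilde W\|_F^2\le C\sigma^2\tau(t)$. Since

$$T'-\tilde T=(U'-\tilde U)\tilde W^\top+U'(W'-\tilde W)^\top,$$

identity (4) yields $D(M')-D(\tilde M)\le C\sigma^2\tau(t)$. The optimality of $\hat M$, (9) and Lemma 3(a) prove (10).

**Lower bound.** Return to the transfers of $(\hat U,\hat V)$. Fix $0<b_0<b\le2$ with $b\zeta\le L$. We claim that, with high probability,

$$z(U,V)\le b_0\zeta\quad\Longrightarrow\quad\Phi\ge cPe^{-b^2\zeta^2/2}. \tag{11}$$

Choose $(a,k)$ with $x_{ak}\le b_0\zeta s_{ak}$. Apply Lemma 3(b) with $f=K_ae_k/\|K_ae_k\|$. Each resulting variable $a'$ has $\|x_{a'}-x_a\|\le C\eta\sigma\zeta$ by regularity, and $\|K_{a'}-K_a\|\le C\eta$. Hence (7) gives

$$\tilde x_{a'k}\le s_{ak}\zeta\,\bigl(b_0-b+C\eta+o(1)\bigr)\le-\sigma$$

for small fixed $\eta$ and large $P$. As $\hat x_{a'k}\ge0$, each such variable contributes at least $\sigma^2$ to $\sum_a\|\hat x_a-\tilde x_a\|^2$. This proves (11).

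**Conclusion.** For (a), suppose $z(U,V)\le(1-\varepsilon)\zeta$. Then (11) with $b=1-\varepsilon/2$ contradicts (10) with $b=1-\varepsilon/4$, since $\zeta\to\infty$. So the margin exceeds $(1-\varepsilon)\zeta$, and in particular $U,V>0$.

For (b), a union bound gives $\max_a\|g_a\|\le(1+\varepsilon/2)L$ with high probability. By (7), the transfer to $\tilde M$ of any factorization in (b) is then strictly positive. It is a least-squares pair because $\tilde M$ minimizes $D$ over a larger class.

For (c), we have $z(U,V)\le z^*=\zeta$. Apply (11) with $b_0=1$ and $b$ slightly above one. Apply (10) with $b$ slightly below one. Then use (9). ∎

## Appendix C. Proof of Theorem 2

Let $\nabla=(\hat T-Y)S^{1/2}$, which is half the gradient of $D$ at $\hat M$. The multipliers of a pair are $\Lambda_1=\nabla\hat V$ and $\Lambda_2=\nabla^\top\hat U$. Write $n_a$ for the row belonging to variable $a$. At a least-squares pair,

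$$n_a\ge0,\qquad n_{ak}\hat x_{ak}=0\quad\text{for all }a,k. \tag{12}$$

Call component $l$ *pinned* if some response $i$ has $n_{il}>0$ and $\hat x_{ik}>0$ for all $k\ne l$.

**Lemma 4.** *Let $(\hat X_1,\hat\Theta,\hat X_2)$ be a least-squares triple with $R=Q$. If component $l$ of the pair $(\hat X_1,(\hat\Theta\hat X_2)^\top)$ is pinned, then some column of $\hat\Theta$ is a positive multiple of $e_l$. If all components are pinned, $\hat\Theta$ is monomial.*

*Proof.* The pair $(\hat X_1\hat\Theta,\hat X_2^\top)$ is also a least-squares pair, so $\nabla\hat X_2^\top\ge0$. Every row of $\Lambda_1=(\nabla\hat X_2^\top)\hat\Theta^\top$ is therefore a non-negative combination of the columns of $\hat\Theta$. By (12), the pinning row is a positive multiple of $e_l$. Hence so is some column. ∎

Balancing does not affect whether a component is pinned. To prove Theorem 2(a), take a balanced least-squares pair and its transfers as in Appendix B. Here $\zeta=z^*\in[c\lambda,C\lambda]$. Fix a small $\eta\in(0,\varepsilon)$. The constants $c,C$ below do not depend on $\eta$.

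The proof of Theorem 1(a), together with (7), gives

$$x^0_{ak}\ge(1-\eta)z^*\sigma\|K_ae_k\|\quad\text{for all }a,k. \tag{13}$$

Lemma 3(a), and (11) with $b_0=1$ and $b=1+\eta/2$, give $\Phi>0$ and

$$\tau((1+\eta)z^*)=o(\Phi/\lambda^2). \tag{14}$$

Put $\ell_a=\|K_an_a\|$ and $\omega=\sigma\Phi/\lambda$. The plan is to show that the multipliers have large total mass, that little of it sits on variables with two small loadings, and that it spreads to every component.

**Step 1: the multipliers are small in $\ell_2$.** We show that

$$\sum_a\ell_a^2\le C\sigma^2\Phi. \tag{15}$$

With $\Delta=\hat T-\tilde T$, we have

$$\Lambda_1=\Delta\hat W-E(\hat W-\tilde W),\qquad S^{-1/2}\Lambda_2=\Delta^\top\hat U-E^\top(\hat U-\tilde U).$$

By (9), both $\Lambda_1H^{-1/2}$ and $S^{-1/2}\Lambda_2$ have Frobenius norm at most $C\sigma\sqrt\Phi$. With (8), this handles the responses.

By Lemma 1(b), column $k$ of $\Lambda_2$ is within $C\sigma\sqrt\Phi$ of $\mathbb R\mu$. It is orthogonal to $\hat Ve_k$ by (12), and $\mu^\top\hat Ve_k\ge c\|\mu\|$. So its component along $\mu$ is also at most $C\sigma\sqrt\Phi$. This proves (15).

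We always have $\ell_a\le C\|n_a\|$. If $\hat x_a\ne0$, then $n_a$ has a zero entry, so (6) and (8) also give $\|n_a\|\le C\ell_a$.

**Step 2: the multipliers are large in $\ell_1$.** Let $J=(\hat U-\tilde U)(\hat W-\tilde W)^\top$. Using (12), (9) and $\langle E,\Delta\rangle=\langle E,J\rangle$, we obtain

$$-\sum_an_a^\top\tilde x_a=\sum_an_a^\top(\hat x_a-\tilde x_a)=\langle\Delta-E,\Delta+J\rangle=(1+o(1))\sigma^2\Phi.$$

Since $n_a\ge0$, we have $\sum_kn_{ak}\|K_ae_k\|\ge\ell_a$. So (7) and (13) imply

$$-n_a^\top\tilde x_a\le\sigma\ell_a\bigl(\|g_a\|-(1-\eta)z^*\bigr).$$

Sum over $a$, separating the variables with $\|g_a\|>(1+\eta)z^*$. By Cauchy–Schwarz, (14) and (15), these contribute $o(\sigma^2\Phi)$. The others contribute at most $2\eta z^*\sigma\sum_a\ell_a$. Therefore

$$\sum_a\ell_a\ge c\,\omega/\eta. \tag{16}$$

**Step 3: few variables have two small loadings.** Fix a small constant $\kappa>0$. Call $a$ *good* if

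$$\|g_a\|\le(1+\eta)z^*\quad\text{and}\quad\|\hat x_a-\tilde x_a\|\le\kappa\sigma\lambda.$$

A good variable has $\|\hat x_a\|\le C\sigma\lambda$. We claim that at most one of its fitted loadings is below $\kappa\sigma\lambda$.

Put $f_k=K_ae_k/\|K_ae_k\|$. For $k\ne l$, the vector $f_k-f_l$ is the image under $K_a$ of a vector of norm at least $c$ with entries of both signs. By (6) and (8), $\|f_k-f_l\|\ge c$. Hence $\|f_k+f_l\|\le2-c$.

Suppose loadings $k$ and $l$ were both below $\kappa\sigma\lambda$. Then (7) and (13) would give

$$2(1-\eta-C\kappa)z^*\le-(f_k+f_l)^\top g_a\le(2-c)(1+\eta)z^*.$$

This is impossible once $\kappa$ and $\eta$ are below a fixed constant. We fix such a $\kappa$, independently of $\eta$.

Let $\mathcal B$ be the set of variables that are not good. By (9) and (14), $|\mathcal B|\le C\Phi/\lambda^2$. Also

$$\|\hat x_a\|\le\|\hat x_a-\tilde x_a\|+C\sigma\lambda+C\sigma\|g_a\|,$$

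so $\sum_{\mathcal B}\|\hat x_a\|^2\le C\sigma^2\Phi$. Step 1 and Cauchy–Schwarz now give

$$\sum_{a\in\mathcal B}\ell_a\le C\omega,\qquad\sum_{a\in\mathcal B}\|\hat x_a\|\,\|n_a\|\le C\sigma^2\Phi=C\sigma\lambda\,\omega. \tag{17}$$

**Step 4: the multipliers spread to every component.** Define

$$A_l=\sum_{i\text{ good}}n_{il},\qquad B_k=\sum_{j\text{ good}}n_{jk},$$

where the sums run over responses and covariates, respectively. By (16) and (17), the largest of these $2Q$ numbers is at least $(c/\eta-C)\omega$.

The identity $\hat U^\top\Lambda_1=\Lambda_2^\top\hat V$ reads

$$\sum_i\hat x_{ik}n_{il}=\sum_jn_{jk}\hat x_{jl}. \tag{18}$$

This is a linear dependence among the constraint directions studied by Krone and Kubjas (2021), with weights supplied by the residual. Every term in it is non-negative.

Let $k\ne l$. A good response with $n_{il}>0$ has $\hat x_{il}=0$, so Step 3 gives $\hat x_{ik}\ge\kappa\sigma\lambda$. The left side of (18) is therefore at least $\kappa\sigma\lambda A_l$. By (17), the right side is at most $C\sigma\lambda(B_k+\omega)$. The same argument applies with the blocks exchanged. Thus

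$$A_l\le C(B_k+\omega),\qquad B_k\le C(A_l+\omega)\qquad(k\ne l). \tag{19}$$

For $Q\ge3$, the bipartite graph joining $A_l$ to $B_k$ whenever $k\ne l$ is connected. Following its edges, (19) shows that all $2Q$ numbers are at least $(c/\eta-C)\omega$, with new constants. For small enough $\eta$ they are all positive.

If $A_l>0$, component $l$ is pinned by Step 3. Lemma 4 now shows that $\hat\Theta$ is monomial. For $Q=2$ the graph consists of two edges, so at least one $A_l$ is positive and Lemma 4 gives a zero entry. This proves (a).

**Proof of (b).** Theorem 1(b) gives $\tilde M=\tilde U\tilde V^\top$ with $\tilde U,\tilde V>0$. Given a support containing a permutation, choose $\Theta_0\ge0$ with exactly that support and sufficiently close to the permutation matrix. Then $\tilde U\Theta_0^{-1}>0$, and

$$\tilde M=(\tilde U\Theta_0^{-1})\,\Theta_0\,\tilde V^\top.$$

Normalizing the outer factors does not change the support of the middle one. ∎

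## Appendix D. Proof of Theorem 3

Take a triple as in part (b); least-squares triples are included. Let $(\hat U,\hat V)$ be the balanced form of $(\hat X_1,(\hat\Theta\hat X_2)^\top)$, and let $(U,V)$ be its transfer to $M$. We show that every component $l$ is pinned. Below, "anchor" means an anchor with loading at least $\gamma/P$.

**Step 1: a whole group lies near the boundary.** The loading vectors of the anchors of one group are positive multiples of each other, with ratios in $[c,C]$. The negative parts of $U$ and $V$ have Frobenius norm at most $C/\lambda=C\sigma\sqrt P$, because $\hat U,\hat V\ge0$. Since each group has at least $\gamma P$ anchors,

$$x_{ak}\ge-C\sigma\quad\text{for every anchor }a\text{ and every }k. \tag{20}$$

Write $U=X_1F_1$ and $V=X_2^\top F_2$. We have $\|X_1\|,\|X_2\|\le CP^{-1/2}$, so the smallest singular values of $F_1$ and $F_2$ are at least $c\sqrt P$. Together with (20), this has two consequences:

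- some covariate group $r$ has $x_{jl}\ge c\sigma\lambda$ at its anchors;
- each response group has a component $k$ with $x_{ik}\ge c\sigma\lambda$ at its anchors.

Choose $q$ with $\theta_{qr}=0$. For anchors $i$ of $q$ and $j$ of $r$, (20) and Lemma 1(b) give

$$0=M_{ij}=x_i^\top x_j\ge x_{il}x_{jl}-C\sigma^2\lambda.$$

Thus the anchors of $q$ satisfy $|x_{il}|\le C\sigma$. They also satisfy $x_{ik}\ge c\sigma\lambda$ for a common $k$, which must differ from $l$.

**Step 2: one of these anchors pins $l$.** The KKT conditions for $\hat X_1$ say that $\hat x_i$ is the unique minimizer of $(x-b_i)^\top\hat H(x-b_i)$ over $x\ge0$, where

$$b_i=\hat H^{-1}\hat W^\top Y^\top e_i,\qquad n_i=\hat H(\hat x_i-b_i).$$

Let $\xi_i=\Pi_2Z^\top e_i$. These are independent standard Gaussian vectors in the fixed $Q$-dimensional space $\operatorname{col}(W)$. We have $\|\hat W-W\|_F\le C/\lambda$ and $\|\hat H^{-1}\hat W^\top\|\le C$. Hence

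$$\hat H^{-1}\hat W^\top Wx_i=x_i+O(\sigma),\qquad\|Z(\hat W-W)\|_F^2\le CP/\lambda^2.$$

So all but $CP/\lambda^2=o(P)$ responses satisfy

$$b_i=x_i+\sigma\hat H^{-1}W^\top\xi_i+O(\sigma). \tag{21}$$

Define $y\in\mathbb R^Q$ by $y_l=0$ and $y_{k'}=1$ for $k'\notin\{k,l\}$. By regularity, we can choose a bounded $y_k$ so that $\mu^\top\hat Vy=0$. Then $y^\top\hat Hy\le C$. For a constant $A$ to be chosen, put

$$\xi=A\,WH^{-1}(\hat Hy-e_l).$$

Since $\hat H=(1+o(1))H$, we have $\|\xi\|\le CA$.

By the law of large numbers and a finite net, the following holds with high probability. Every unit ball of $\operatorname{col}(W)$ centred within $CA$ of the origin contains $\xi_i$ for at least $c_AP$ anchors of each response group. So some anchor $i$ of $q$ satisfies both (21) and $\|\xi_i-\xi\|\le1$. For that anchor,

$$b_i=x_i+\sigma A(y-\hat H^{-1}e_l)+O(\sigma),$$

with an error constant independent of $A$.

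By (6), $(\hat H^{-1})_{ll}\in[c,C]$. Put

$$t=-\frac{b_{il}}{(\hat H^{-1})_{ll}}=\sigma(A+O(1)),\qquad x=b_i+t\hat H^{-1}e_l=x_i+\sigma Ay+O(\sigma).$$

Choose $A$ large, and then $P$ large. We obtain $t>0$ and $x_l=0$. Every other entry of $x$ is positive, by (20) and $x_{ik}\ge c\sigma\lambda$. Also $\hat H(x-b_i)=te_l$. So $x$ satisfies the KKT conditions and equals $\hat x_i$. Component $l$ is pinned.

**Conclusion.** Part (a) follows from Lemma 4.

For (b), put $\Xi=\hat X_1^\top\nabla\hat X_2^\top$. The KKT conditions for $\hat\Theta$ give $\Xi\ge0$ and $\Xi_{kr}\hat\theta_{kr}=0$. The matrix $\Xi\hat\Theta^\top$ equals $\hat U^\top\Lambda_1$ up to positive diagonal scalings. Its off-diagonal entries are positive because every component is pinned.

So for each $k\ne l$ there is an $r$ with $\Xi_{kr}\hat\theta_{lr}>0$. For this $r$ we have $\hat\theta_{lr}>0=\hat\theta_{kr}$, which proves (b). ∎

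## Appendix E. Proof of Proposition 1

Coverage follows from (3).

For any triple entering $\mathcal C_\alpha$, we have $\|M'-M\|\le C/\lambda$. The anchor conditions place the singular values of $A=\sqrt P\,X_1$ and $A'=\sqrt P\,X_1'$ in $[c,C]$. Since $A'=M'(M'^+A')$, where $M'^+$ is the pseudoinverse, it follows that

$$A'=AF+O(1/\lambda),\qquad A=A'F^{-1}+O(1/\lambda),$$

with $F$ and $F^{-1}$ bounded.

Restricting these identities to the anchors of $A$ and of $A'$, respectively, shows that all entries of $F$ and $F^{-1}$ are at least $-C/\lambda$. For $k\ne l$, the terms of

$$\sum_q(F^{-1})_{kq}F_{ql}=0$$

are thus each at least $-C/\lambda$. Hence each is $O(1/\lambda)$.

For each $k$, choose $q(k)$ with $(F^{-1})_{kq(k)}F_{q(k)k}\ge1/Q$. Then $F_{q(k)k}\ge c$, and $F_{q(k)l}=O(1/\lambda)$ for $l\ne k$. So $q(\cdot)$ is a permutation. The unit column sums give $\mathbf 1^\top F=\mathbf 1^\top+O(1/\lambda)$. Therefore $F$ is within $C/\lambda$ of a permutation matrix.

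The same argument applies to $X_2^\top$. Substituting into $\Theta'=X_1'^+M'X_2'^+$ gives $\|\Theta'-\Theta\|_F\le CP/\lambda$ after relabelling. Finally, $\|\Theta\|_F\ge cP$. ∎
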